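\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\Lm}{\Lambda}
\newcommand{\de}{\delta}
\newcommand{\wh}{\widehat}

\begin{document}

\title{\bf Worst-Case Coverage Probability of Simultaneous Random Intervals: A Sharp Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one binomial parameter, the minimum coverage probability of a monotone random interval is found by inspecting its endpoints. For $d$ multinomial proportions, the corresponding search is exponential in $d$. We determine how much of this cost is unavoidable when the limits are monotone functions of the individual counts, given as rational tables. Let $\de^*$ be the largest probability that some interval fails to cover. A deterministic algorithm finds a parameter whose failure probability is at least $(1-\frac1{2d})\de^*-\ep$. Its running time is $(1/\ep)^{O(\log(1/\ep))}$ times a polynomial in the input length whose degree is independent of $d$ and $\ep$. Under the exponential time hypothesis, replacing $\frac1{2d}$ by $\frac{c}{2d}$ for any $c<1$ forces the degree to grow linearly in $d$. Deciding whether the confidence coefficient is at least $95\%$ is coNP-complete. The loss $\frac1{2d}$ disappears if the limits lie on a grid of polynomial size, as they do in the usual sample size problems. The algorithm and the lower bound extend to closed intervals and to sampling without replacement.
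\end{abstract}

\section{Multinomial Random Intervals}\label{sec1}

Let $K=(K_1,\dots,K_d)$ be the counts of $d\ge2$ categories in $n$ independent trials. The vector $p$ of category probabilities ranges over the closed simplex $\Theta$. We consider simultaneous random intervals $(L_i(K_i),U_i(K_i))$ for the $p_i$, and write
\[
E(p)=1-\Pr\{L_i(K_i)<p_i<U_i(K_i),\ i=1,\dots,d\mid p\},\qquad \de^*=\sup_{p\in\Theta}E(p).
\]
Thus $1-\de^*$ is the confidence coefficient.

Throughout the paper, each $L_i$ and $U_i$ is a monotone function on $\{0,\dots,n\}$, given as a table of rational numbers, which may lie outside $[0,1]$. Tabulated versions of the intervals of Goodman \cite{Goodman} and of Fitzpatrick and Scott \cite{FS} are examples. The total length of the tables in bits is denoted by $\ell$, so that $\ell\ge nd$. The accuracy $\ep\in(0,\frac12)$ is the reciprocal of an integer. Algorithms are deterministic, and constants in $O(\cdot)$ are absolute unless we say otherwise.

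For a single parameter, Chen \cite{Chen1} and Wang \cite{Wang1} reduced the computation of the confidence coefficient to the interval endpoints. Chen \cite{Chen2} used this reduction to obtain exact minimum sample sizes. Wang \cite{Wang2} proposed a finite search for the multinomial case, whose validity is questioned in \cite[Section 6]{Chen3}. A reduction that is valid for all monotone limits follows quickly from the log-concavity theory of Br\"and\'en and Huh \cite{BH}.

\begin{theorem}\label{finite}
Let $\mathscr S_i$ consist of $0$, $1$ and the values of $L_i$ and $U_i$ in $[0,1]$. Then $\de^*$ is attained at a point $p\in\Theta$ such that $p_i\in\mathscr S_i$ for at least $d-1$ indices $i$. In particular, $\de^*$ can be computed exactly in time $\ell^{O(d)}$.
\end{theorem}

See Appendix \ref{appfinite} for a proof. The number of candidates can be of order $n^{d-1}$, so this reduction is of little use when there are many categories. We know of no earlier method that approximates $\de^*$ with a comparable guarantee and avoids an exponential dependence on $d$. Our main result removes that dependence, at a price which decreases as $d$ grows.

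\begin{theorem}\label{main}
In time $(1/\ep)^{O(\log(1/\ep))}\,\ell^{O(1)}$ one can find a rational $p\in\Theta$, together with the exact value of $E(p)$, such that
\[
E(p)\ \ge\ \Big(1-\frac1{2d}\Big)\de^*-\ep .
\]
\end{theorem}

The proof is in Appendix \ref{appmain}. The output gives the rigorous enclosure
\[
E(p)\le\de^*\le\frac{2d}{2d-1}\,\big(E(p)+\ep\big).
\]
We have not optimized the constants in the running time, and we do not claim that the algorithm is fast in practice as it stands.

The factor $1-\frac1{2d}$ belongs to the problem itself. Recall the exponential time hypothesis (ETH) \cite{IPZ}: for some $\gamma_0>0$, 3-SAT with $s$ variables cannot be solved in time $O(2^{\gamma_0s})$.

\begin{theorem}\label{hard}
Fix rational numbers $0<\de\le\frac14$ and $0<c<1-\de$. Consider the problem of distinguishing
\begin{equation}\label{gap}
\de^*>\de\qquad\text{from}\qquad \de^*\le\Big(1-\frac c{2d}\Big)\de .
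\end{equation}
If $d$ is part of the input, this problem is NP-hard. Under ETH, there is $\gamma>0$ such that, for every sufficiently large fixed $d$, it cannot be solved in time $O(\ell^{\gamma d})$.
\end{theorem}

The proof is in Appendix \ref{apphard}. Theorems \ref{finite} and \ref{hard} show that deciding whether the confidence coefficient is at least $0.95$ is coNP-complete.

For $c>1$, Theorem \ref{main} with $\ep\le(c-1)\de/(2d)$ solves (\ref{gap}) for each fixed $d$ in time $\ell^{O(1)}$, with an exponent independent of $d$. For $c<1$ and $\de$ small enough, ETH forces an exponent proportional to $d$, as in the exhaustive search of Theorem \ref{finite}. Hence, under ETH, Theorem \ref{main} is false with $\frac c{2d}$ in place of $\frac1{2d}$ for every $c<1$. For one fixed $\de$, we leave the range $1-\de\le c\le1$ undecided.

The threshold comes from a phenomenon pointed out in \cite[Section 5]{Chen1}. Where a lower limit coincides with an upper limit, the coverage probability of an open interval has an isolated dip, because both tails are missed at once. To put all $d$ coordinates at such dips while keeping $\sum p_i=1$ is a subset sum problem. If one gives up just one of the $2d$ tails, then one coordinate becomes free to move in one direction, and the arithmetic obstacle disappears.

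\section{Prescribed Accuracy and Minimum Sample Size}

The preceding results determine the cost of computing $\de^*$ to a prescribed accuracy.

\begin{theorem}\label{ptas}
A point $p\in\Theta$ with $E(p)\ge\de^*-\ep$ can be found in time $\ell^{O(1/\ep)}$. Under ETH, there is $\gamma>0$ such that, for every sufficiently small fixed $\ep$, this cannot be done in time $O(\ell^{\gamma/\ep})$.
\end{theorem}

The hard instances have limits with many digits. Limits of moderate precision are easier.

\begin{theorem}\label{grid}
Suppose that all values of the $L_i$ and $U_i$ in $[0,1]$ are multiples of $1/G$, for a given integer $G$. Then a point $p\in\Theta$ with $E(p)\ge\de^*-\ep$ can be found in time $(1/\ep)^{O(\log(1/\ep))}(\ell G)^{O(1)}$.
\end{theorem}

Both theorems are proved in Appendix \ref{appptas}.

As an application, fix rational $a,b\in(0,1)$. Suppose we require that, with probability at least $1-\de$ for every $p$, each category satisfies $|K_i/n-p_i|<a$ or $|K_i/n-p_i|<bp_i$. The corresponding limits are
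\[
L_i(k)=\min\Big\{\frac kn-a,\frac{k}{n(1+b)}\Big\},\qquad U_i(k)=\max\Big\{\frac kn+a,\frac k{n(1-b)}\Big\},
\]
so $G$ can be taken to be a fixed multiple of $n$. Let $\ep<\de$, apply Theorem \ref{grid} for $n=1,2,\dots$, and stop when $E(p)+\ep\le\de$. The resulting sample size is valid, and it is no larger than the exact minimum sample size for error probability $\de-\ep$. For fixed $a,b,\ep$, the time is polynomial in $d$ and in that sample size. The same holds for the absolute margin alone, which Thompson \cite{Thompson} treated by normal approximation.

\section{Fundamental Theorem of Simultaneous Random Intervals}\label{sec3}

The algorithms rest on a result that covers sampling with and without replacement. Let $\nu_\lm$ be one of the following two families of distributions, indexed by the mean:
\begin{itemize}
\item the Poisson distributions;
\item the binomial distributions with $\lm/f$ trials and success probability $f=n/N\le\frac12$, where $N$ is a given integer and $\lm$ ranges over multiples of $f$.
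\end{itemize}
In both cases $\nu_\lm*\nu_{\lm'}=\nu_{\lm+\lm'}$, and $\nu_\lm$ has variance at most $\lm$.

An \emph{option} is a pair $(\lm,I)$, where $\lm$ is a rational mean and $I$ is an interval of $\{0,\dots,n\}$, possibly empty. Its measure $\mu$ is the restriction of $\nu_\lm$ to $I$, without renormalization. Given $d$ finite sets of options, called \emph{menus}, a \emph{selection} $s$ takes one option $(\lm_i,I_i)$ from each menu. Put
\[
\Lm(s)=\sum_i\lm_i,\qquad V(s)=\frac{(\mu_1*\dots*\mu_d)(n)}{\nu_n(n)}.
\]
If $\Lm(s)=n$, conditioning independent variables on their sum gives $V(s)=\Pr\{K_i\in I_i\text{ for all }i\}$. Here $K$ is multinomial with $p_i=\lm_i/n$ in the first case, and multivariate hypergeometric with category sizes $\lm_i/f$ in the second. This is the representation used by Levin \cite{Levin}.

\begin{theorem}\label{fund}
Let the menus and $f$ be described by at most $\ell$ bits, where $\ell\ge nd$, and let $0<\zeta<1$. In time $(1/\ep)^{O(\log(1/\ep))}(\ell/\zeta)^{O(1)}$ one can construct a list of selections with the following property. For every selection $s$ with $|\Lm(s)-n|\le\frac14$, the list contains a selection $s'$ with
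\[
V(s')\le V(s)+\ep,\qquad \Lm(s)-\zeta\le\Lm(s')\le\Lm(s).
\]
The same is true with $\Lm(s)\le\Lm(s')\le\Lm(s)+\zeta$ as the second condition.
\end{theorem}

Theorem \ref{fund} is proved in Appendix \ref{appfund}. The proof borrows two ideas. Dynamic programming with rounded states goes back to Ibarra and Kim \cite{IK}. Sums of independent variables are described by a few moments or Fourier data in the work of Daskalakis and Papadimitriou \cite{DP} and of Diakonikolas, Kane and Stewart \cite{DKS}. In our setting the summands have arbitrary scales and are cut off sharply. Moreover, a single point mass is needed to accuracy $\ep/\sqrt n$, and the total mean must be controlled from a prescribed side.

\section{Closed Random Intervals}

For closed intervals the worst case need not be attained, and its value can differ from that for open intervals \cite{Chen1}. The computational threshold is nevertheless the same.

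\begin{theorem}\label{closed}
Theorems \ref{main}, \ref{hard} and \ref{ptas} remain true when $E$ and $\de^*$ are defined with the closed intervals $[L_i(K_i),U_i(K_i)]$.
\end{theorem}

See Appendix \ref{appclosed} for a proof.

\section{Hypergeometric Random Intervals}

Let a population of $N$ units have $M_i$ units in category $i$, and let $K_i$ be the count of that category among $n<N$ units drawn without replacement. Let $L_i$ and $U_i$ be monotone and integer-valued. Let $E(M)$ be the probability that $L_i(K_i)<M_i<U_i(K_i)$ fails for some $i$. Let $\de^*$ be its maximum over all nonnegative integer vectors $M$ with sum $N$. The input length $\ell$ now includes $N$, written in binary.

\begin{theorem}\label{hyper}
A vector $M$ with $E(M)\ge(1-\frac1{2d})\de^*-\ep$ can be found in time $(1/\ep)^{O(\log(1/\ep))}\ell^{O(1)}$. A vector with $E(M)\ge\de^*-\ep$ can be found in time $(1/\ep)^{O(\log(1/\ep))}(\ell N)^{O(1)}$. The lower bounds of Theorem \ref{hard} also hold in this model.
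\end{theorem}

The proof is in Appendix \ref{apphyper}.

\appendix

\section{Proof of Theorem \ref{fund}}\label{appfund}

We also allow \emph{relaxed} options, in which $I$ is the set of all nonnegative integers. The \emph{defect} of an option is $r=1-\nu_\lm(I)$. For a finite family $H$ of options, let $\lm_H$ be the sum of their means and $\mu_H$ the convolution of their measures. Put $V(H)=\mu_H(n)/\nu_n(n)$. For $|t|\le\pi$, write $\wh\mu_H(t)=\sum_k\mu_H(k)e^{\mathrm ikt}$ and $x=e^{\mathrm it}-1$. We begin with three lemmas.

\begin{lemma}\label{basic}
We have $\nu_n(n)\ge1/(7\sqrt n)$. If $\lm_H>0$, then
\[
\max_k\mu_H(k)\le\frac1{\sqrt{\lm_H}},\qquad \sum_k|\mu_H(k)-\mu_H(k-1)|\le\frac2{\sqrt{\lm_H}},\qquad |\wh\mu_H(t)|\le\min\Big\{1,\frac2{|x|\sqrt{\lm_H}}\Big\}.
\]
If $\lm_H\ge n/4$, then $\int_{-\pi}^\pi|\wh\mu_H(t)|\,dt=O(\nu_n(n)\log4n)$.
\end{lemma}

\begin{proof}
The point $n$ is a mode of $\nu_n$. By Chebyshev's inequality, at least $\frac34$ of the mass lies on at most $5\sqrt n$ integers. This gives the first bound.

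In both families, $|\wh\nu_\lm(t)|\le\exp(-\frac\lm2(1-\cos t))\le\exp(-\lm t^2/\pi^2)$. Fourier inversion gives $\max_k\nu_\lm(k)\le\lm^{-1/2}$, and $\mu_H\le\nu_{\lm_H}$ pointwise. The measure of each option is a log-concave sequence supported on an interval, and convolution preserves this property. Hence $\mu_H$ is unimodal, so its total variation as a sequence is twice its maximum. Summation by parts bounds $|x\wh\mu_H(t)|$ by this variation. The last assertion follows on integrating, since $|x|\ge2|t|/\pi$.
\end{proof}

\begin{lemma}\label{log}
Let $v>0$, and let $(\lm,I)$ be an option with $\lm\le v/8$ and $r\le\frac3{16}$. For $Y\sim\nu_\lm$ and complex $z$, put
\[
F(z)=\frac{\mathbb E[\mathbf 1_I(Y)(1+z)^Y]}{\mathbb E[(1+z)^Y]},\qquad \omega=4r+\frac{2\lm}v\le1.
\]
Then $\log F(z)=\sum_{j\ge0}c_j(z\sqrt v)^j$ for $|z|<v^{-1/2}$, with real coefficients $|c_j|\le\omega$.
\end{lemma}

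\begin{proof}
Let $|z|\le v^{-1/2}$ and $Z=(1+z)^Y/\mathbb E(1+z)^Y$. In the Poisson case, $\mathbb E|Z|^2=e^{\lm|z|^2}$. In the binomial case with $\lm>0$, we have $f\le\lm\le v/8$ and $f\le\frac12$. Thus $f|z|\le\frac14$, and
\[
\mathbb E|Z|^2=\Big(1+\frac{f(1-f)|z|^2}{|1+fz|^2}\Big)^{\lm/f}\le e^{2\lm/v}.
\]
In all cases, therefore, $\mathbb EZ=1$ and $\mathbb E|Z-1|^2\le4\lm/v$. By the Cauchy--Schwarz inequality,
\[
|F(z)-1|=|\mathbb E[Z;\,Y\notin I]|\le r+2\sqrt{r\lm/v}\le2r+\lm/v\le\tfrac12 .
\]
Hence $|\log F(z)|\le\omega$, and Cauchy's estimate bounds the coefficients.
\end{proof}

\begin{lemma}\label{types}
Let $0<\eta<\frac12$. In time polynomial in $\ell$ and $1/\eta$, one can assign to each option of the menus with $\lm\le n/4$ an integer shift $m\in[0,\lm+1]$ and one of $O(\eta^{-4}\log(4n/\eta))$ types, in such a way that options of the same type satisfy
\[
\sum_k|\mu(k+m)-\mu'(k+m')|=O(\eta),\qquad|\lm-\lm'|\le\eta^2(1+\lm).
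\]
\end{lemma}

\begin{proof}
Divide the means into the cell $[0,\eta^2)$ and the cells $[\eta^2(1+\eta^2)^j,\eta^2(1+\eta^2)^{j+1})$, $j\ge0$. In the first cell let $\bar\lm=0$. In each other cell let $\bar\lm$ be the least mean of an option in that cell. Let $Z\sim\nu_{\lm-\bar\lm}$, and let $m$ be an integer nearest to $\mathbb EZ$. Since $Z$ is integer-valued, $(m-\mathbb EZ)^2\le\operatorname{Var}Z$. Hence $\mathbb E|Z-m|\le\sqrt{2(\lm-\bar\lm)}$. It follows that
\[
\sum_k|\nu_\lm(k+m)-\nu_{\bar\lm}(k)|\le\mathbb E|Z-m|\,\sum_k|\nu_{\bar\lm}(k)-\nu_{\bar\lm}(k-1)|\le3\eta,
\]
where the last sum is bounded by Lemma \ref{basic} if $\bar\lm>0$, and by $2$ otherwise.

The type records the cell. It also records, as multiples of $\eta$ with error at most $\eta$, the $\nu_{\bar\lm}$-masses lying below and above the interval $I-m$. An empty interval receives a separate type in each cell. For two options of one type, the symmetric difference of the shifted intervals has $\nu_{\bar\lm}$-mass $O(\eta)$. This proves the lemma.
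\end{proof}

\paragraph{The algorithm.}
Let $R=\lceil C\log(\log(4n)/\ep)\rceil$, where $C$ is a sufficiently large absolute constant. Put
\[
\eta=2^{-R},\qquad J=5000R,\qquad \kappa=\frac{\eta}{1+\lceil\log_2d\rceil}.
\]
We may assume $\zeta\le\eta$. Add to each menu a relaxed copy of each of its options. In the final output, relaxed copies are replaced by their originals. This leaves $\Lm$ unchanged and does not increase $V$.

Assign types and shifts by Lemma \ref{types}. An option with $\lm>n/4$ is its own type and has shift $0$. Carry out the following procedure for each $v\in\{\frac1{16},\frac14,1,4,\dots\}$ with $v\le4n$, and output the union of the resulting lists.

Call an option \emph{minor} if $\lm\le v/8$ and its defect, computed to within $\frac1{16}$, is at most $\frac18$. Otherwise call it \emph{major}. Lemma \ref{log} applies to every minor option, and every major option has $\lm>v/8$ or $r\ge\frac1{16}$. Give a minor option the \emph{weights}
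\[
a_j=c_j+\omega+\frac1d\quad(0\le j<R),\qquad a_R=\omega+\frac1d,
\]
and give a major option the weights $a_j=1/d$ for all $j$. Replace the weights by rational approximations with error at most $\eta/d$. These can be computed in time polynomial in $\ell$ and $R$, and they lie in $[\frac1{2d},4]$.

The \emph{signature} of a selection from some of the menus consists of:
\begin{enumerate}
\item[(i)] its total mean and the total mean of its minor options, each rounded down to a multiple of $\zeta/(2d)$;
\item[(ii)] the multiset of types of its major options, and the sum of their shifts;
\item[(iii)] for each $j\le R$, the sum of its weights $a_j$, rounded down to an integer power of $1+\kappa$.
\end{enumerate}
Place the menus at the leaves of a balanced binary tree. The candidates at a leaf are its options. The candidates at an inner node are all combinations of two partial selections retained at its children. At each node, discard the candidates with total mean above $3n/2$ or with more than $J$ major options. For each remaining signature, retain one candidate of least exact total mean. The list at the root is the output. For the second version of the theorem, retain a candidate of greatest total mean; the analysis is identical.

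\paragraph{Running time.}
Part (i) takes $O((nd/\zeta)^2)$ values. A retained candidate has at most five options with $\lm>n/4$, and there are $2^{O(R)}$ other types. So part (ii) takes $\ell^{O(1)}2^{O(R^2)}$ values. Part (iii) takes at most $(O(2^R\log^22d))^{R+1}$ values. Since $2R\log\log4d\le R^2+(\log\log4d)^2$, the number of signatures is at most
\[
(\ell/\zeta)^{O(1)}\exp O\big(\log^2(1/\ep)+(\log\log4n)^2+(\log\log4d)^2\big).
\]
The last two terms contribute a factor $O(nd)$. The running time is polynomial in this bound, as required.

\paragraph{Choice of $s'$.}
Let $|\Lm(s)-n|\le\frac14$. We first arrange that the total defect of $s$ is at most $2R+2$. If it is larger, relax options one at a time until it lies in $(2R+1,2R+2]$. There is then a subfamily $H$ with $\lm_H\ge\Lm(s)/3\ge n/4$ whose complement has total defect at least $R$. Indeed, either a single option has mean at least $\Lm(s)/3$, or the selection splits into two parts of mean at least $\Lm(s)/3$ each, and we take the part of smaller defect. By Lemma \ref{basic}, the relaxed selection has
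\[
V\le7\sqrt n\,\lm_H^{-1/2}\prod_{i\notin H}(1-r_i)\le14e^{-R}.
\]
So this step increases $V$ by at most $14e^{-R}$. We continue to call the selection $s$.

Put $W(v)=\sum_i\min\{\lm_i,v\}$, and take the least admissible $v$ with $W(v)\le600Rv$. It exists, because every $v\ge n$ satisfies this inequality. By minimality,
\begin{equation}\label{scale}
v=\tfrac1{16}\qquad\text{or}\qquad W(v)\ge W(v/4)>150Rv.
\end{equation}
For this $v$, the selection $s$ has at most $4800R+16(2R+2)\le J$ major options. Its minor options satisfy $\sum\omega=O(R)$.

Follow $s$ up the tree. At each node, combine the two substitutes chosen at the children, and replace the result by the retained candidate with the same signature. Each replacement preserves (ii) and does not increase the total mean. It changes each of the two means in (i) by at most $\zeta/(2d)$, and each weight sum by a factor of at most $1+\kappa$. In particular, none of these candidates is discarded. There are $2d-1$ nodes and $1+\lceil\log_2d\rceil$ levels. We therefore reach a selection $s'$ in the list with $\Lm(s)-\zeta\le\Lm(s')\le\Lm(s)$ and with the same data (ii) as $s$. The total means of the minor options differ by at most $\eta$, and the weight sums agree within a factor $e^\eta$. The weight sums of $s$ are $O(R)$. Summing over minor options, and using primes for $s'$, we obtain
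\begin{equation}\label{match}
\sum\omega'=O(R),\qquad\Big|\sum c_j-\sum c'_j\Big|=O(R\eta)\quad(0\le j<R).
\end{equation}

\paragraph{Replacing the minor options.}
Let $s''$ be the family consisting of the major options of $s$ and the minor options of $s'$. Its total mean is at least $5n/8$. By Fourier inversion,
\[
|V(s)-V(s'')|\le\frac1{2\pi\nu_n(n)}\int_{-\pi}^\pi|\wh\mu_s(t)-\wh\mu_{s''}(t)|\,dt .
\]
First let $|x|\le\frac1{2\sqrt v}$. A minor option has transform $\wh\nu_\lm(t)F(x)$. By Lemma \ref{log} and (\ref{match}), the two sums of $\log F(x)$ differ by $O(R\eta)+O(R2^{-R})=O(R\eta)$. The two products of the factors $\wh\nu_\lm(t)$ differ by a factor $\wh\nu_\theta(t)$ with $0\le\theta\le\eta$, and $|\wh\nu_\theta(t)-1|\le2\theta$. Hence $\wh\mu_{s''}(t)=(1+O(R\eta))\wh\mu_s(t)$. By Lemma \ref{basic}, this range of $t$ contributes $O(R\eta\log4n)$.

Now let $|x|>\frac1{2\sqrt v}$. This range is empty if $v=\frac1{16}$. Otherwise, by (\ref{scale}), the sum of $\min\{\lm,v\}$ is at least $130Rv$ in each of $s$ and $s''$. From either family we can greedily extract $2R$ disjoint groups, in each of which this sum lies between $64v$ and $65v$. By Lemma \ref{basic}, the transform of each group has modulus at most $\frac12$. Remove the $R$ groups of least total mean. The remaining family $H$ has $\lm_H\ge n/4$, and the transform of the whole family is at most $2^{-R}|\wh\mu_H(t)|$ in modulus. By Lemma \ref{basic} again, this range contributes $O(\eta\log4n)$.

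\paragraph{Replacing the major options.}
Pair the major options of $s''$ and $s'$ by type, and translate each by its shift. The sums of the shifts agree, so $V(s'')$ and $V(s')$ evaluate the two translated convolutions at the same point. Paired options with $\lm>n/4$ are identical. Exchange the other pairs one at a time.

During these exchanges the total mean changes by at most $\eta^2(J+2n)\le n/8$. So, at each exchange, the other options have total mean at least $n/4$, and their convolution is bounded by $2/\sqrt n$. By Lemmas \ref{basic} and \ref{types}, each exchange changes $V$ by $O(\eta)$. Thus $|V(s'')-V(s')|=O(R\eta)$.

The errors add up to $O(R2^{-R}\log4n)$, which is at most $\ep$ when $C$ is large enough. \qed

\section{Proof of Theorem \ref{finite}}\label{appfinite}

Write $I_i(q)=\{k:L_i(k)<q<U_i(k)\}$. This is an interval, by monotonicity. Fix $p\in\Theta$, and let $a_i\le p_i\le b_i$ be the nearest points of $\mathscr S_i$ on either side of $p_i$. If $L_i(k)\ge p_i$, then $L_i(k)\ge b_i$. If $U_i(k)\le p_i$, then $U_i(k)\le a_i$. Therefore
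\begin{equation}\label{incl}
I_i(q)\subseteq I_i(p_i)\qquad\text{for } a_i\le q\le b_i .
\end{equation}

A set $A$ of nonnegative integer vectors with sum $n$ is \emph{M-convex} if, whenever $k,k'\in A$ and $k_i>k_i'$, there is $j$ with $k_j<k_j'$ and $k-e_i+e_j\in A$. By \cite[Theorems 2.30 and 3.10]{BH}, for every nonempty M-convex $A$ the polynomial $\sum_{k\in A}\prod_iq_i^{k_i}/k_i!$ is log-concave on the positive orthant. The vectors with sum $n$ in a box clearly form an M-convex set. Hence
\[
g(q)=\Pr\{K_i\in I_i(p_i)\text{ for all }i\mid q\}
\]
is quasi-concave on $\Theta$, the boundary being included by continuity. Its minimum over the polytope $\Theta\cap\prod[a_i,b_i]$ is attained at a vertex $q$. At least $d-1$ coordinates of $q$ lie in the sets $\mathscr S_i$, and (\ref{incl}) gives
\[
1-E(q)\le g(q)\le g(p)=1-E(p).
\]
There are at most $d(2n+4)^{d-1}$ such points. At each of them, $1-E(q)$ is $n!$ times the coefficient of $z^n$ in $\prod_i\sum_{k\in I_i(q_i)}(q_iz)^k/k!$. This can be computed exactly in polynomial time. \qed

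\section{Proof of Theorem \ref{main}}\label{appmain}

If $L_j(0)\ge0$ for some $j$, then any $p$ with $p_j=0$ has $E(p)=1$, and we return such a point. Assume therefore that $L_j(0)<0$ for all $j$. Put $\beta=\ep/(60n^2d)$, and let $\mathscr G_i$ consist of $\mathscr S_i$ and the multiples of $\beta$ in $[0,1]$.

The total variation distance between $\nu_\lm$ and $\nu_{\lm'}$ is at most $|\lm-\lm'|$. Consequently, if a selection $s$ has options $(nq_i,I_i)$, and $p\in\Theta$ satisfies $\sum|p_i-q_i|\le(d+1)\beta$, then Lemma \ref{basic} gives
\begin{equation}\label{compare}
\big|V(s)-\Pr\{K_i\in I_i\text{ for all }i\mid p\}\big|\le7n^{3/2}(d+1)\beta\le\ep/5 .
\end{equation}

Let $p^*$ maximize $E$. Under $p^*$, the number $\de^*$ is the probability of the union of the $2d$ events
\[
A_j^+=\{L_j(K_j)\ge p_j^*\},\qquad A_j^-=\{U_j(K_j)\le p_j^*\}.
\]
For each of them, consider the event that it alone occurs. These $2d$ events are disjoint subsets of the union. So one of the $A_j^\pm$ can be deleted from the union at a loss of at most $\de^*/(2d)$. If that event is $A_j^-$ and $p_j^*<(d+1)\beta$, we delete $A_j^+$ instead. In that case the loss is at most $\Pr\{K_j\ge1\mid p^*\}\le n(d+1)\beta\le\ep/10$. In every case, the remaining union has probability at least $(1-\frac1{2d})\de^*-\ep/10$.

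Suppose first that $A_j^+$ is deleted. For $i\ne j$, use the menu $\{(nq,I_i(q)):q\in\mathscr G_i\}$. For $j$, use the options $(nq,\{k:q<U_j(k)\})$ with $q\in\mathscr G_j$. Round each $p_i^*$ down to $\mathscr G_i$ to obtain a selection $s$. By the argument for (\ref{incl}), none of the remaining $2d-1$ events occurs when $K$ lies in the box of $s$. Thus (\ref{compare}) gives
\[
V(s)\le1-\Big(1-\frac1{2d}\Big)\de^*+\frac{3\ep}{10}.
\]
Apply Theorem \ref{fund} with accuracy $\ep/2$ and $\zeta=n\beta$. The list contains a selection $s'$, with means $nq'_i$, such that $V(s')\le V(s)+\ep/2$ and $1-(d+1)\beta\le\sum q_i'\le1$. Increase $q'_j$ until the sum is $1$, and call the resulting point $p$. Since $p_j\ge q_j'$, we have $I_j(p_j)\subseteq\{k:q'_j<U_j(k)\}$. By (\ref{compare}),
\[
1-E(p)\le V(s')+\frac\ep5\le1-\Big(1-\frac1{2d}\Big)\de^*+\ep .
\]

If $A_j^-$ is deleted, then $p_j^*\ge(d+1)\beta$. For $j$, use the options $(nq,\{k:L_j(k)<q\})$ with $q\in\mathscr G_j$ and $q\ge(d+1)\beta$. Round up, apply the second version of Theorem \ref{fund}, and decrease $q_j'$ until the sum is $1$. The decrease is at most $(d+1)\beta$, so $p_j\ge0$. The same estimates apply.

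The algorithm tries all $2d$ deletions and all listed selections whose total mean is in the stated range. It evaluates $E$ exactly at each resulting point and returns the best. \qed

\section{Proof of Theorem \ref{hard}}\label{apphard}

We reduce from the following problem: given $d-1$ nonempty lists $(a_{i,0},a_{i,1},\dots)$ of at most $m$ integers each, can one choose an entry from each list so that the sum is zero? Below, $o(\cdot)$ refers to $d\to\infty$ with $\de$ fixed, uniformly in the lists.

\paragraph{Construction.}
Let $B=1+d\max|a_{i,t}|$, $Q=d^3m$, $\lm=Q^{12}$ and $n=d\lm$. Define sets of \emph{marks} by
\[
X_i=\{\lm+tQ^7+a_{i,t}/B\}_t\quad(i<d),\qquad X_d=\{\lm-tQ^7:0\le t\le dm\}.
\]
Distinct marks in one set are at least $Q^7/2$ apart, and all marks are within $Q^8/2$ of $\lm$. One can choose a mark from each set so that the sum is $n$ if and only if the list problem has a solution.

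Let $K^0$ be multinomial with $n$ trials and equal probabilities, and put $e(w)=\Pr\{\max_i|K_i^0-\lm|>w\}$. Let $w\ge0$ be the largest integer with $e(w)\ge\de+d^{-3/2}$. It exists for large $d$ and is computable in time polynomial in $n$. Point masses of $K_i^0$ are at most $Q^{-6}$, by Lemma \ref{basic}. Hence $e(w)=\de+o(1/d)$. Define
\[
L_i(k)=\frac1n\max\{x\in X_i:k>x+w\},\qquad U_i(k)=\frac1n\min\{x\in X_i:k<x-w\},
\]
with the values $-1$ and $2$, respectively, when the set is empty. These limits are nondecreasing. The construction takes time polynomial in $d$, $m$ and $\log B$.

\paragraph{A coupling.}
Let $p\in\Theta$ and $\lm_i=np_i$. Call $i$ \emph{near} if $|\lm_i-\lm|\le Q^8$. Couple $K$ and $K^0$ by using a maximal coupling in each trial. Then $\operatorname{Var}(K_i-K_i^0)\le|\lm_i-\lm|$. For near $i$, Chebyshev's inequality shows that $K_i-\lm_i$ and $K_i^0-\lm$ differ by more than $Q^5$ with probability at most $Q^{-2}$. Also, $K_i^0-\lm$ lies within $Q^5$ of $\pm w$ with probability $O(1/Q)$. Therefore, outside an event of probability $O(d/Q)=O(d^{-2})$,
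\begin{equation}\label{couple}
\pm(K_i-\lm_i)>w\iff\pm(K^0_i-\lm)>w\qquad\text{for both signs and all near }i.
\end{equation}

\paragraph{Instances with a solution.}
Choose $p$ so that every $\lm_i$ is a mark of $X_i$. The event of noncoverage is then $\{\max_i|K_i-\lm_i|>w\}$. By (\ref{couple}), $E(p)\ge\de+d^{-3/2}-O(d^{-2})$, which exceeds $\de$ for large $d$.

\paragraph{Instances without a solution.}
Let $p$ be arbitrary. The event $L_i(K_i)\ge p_i$ means that $K_i>x+w$ for some mark $x\ge\lm_i$. It implies $K_i-\lm_i>w$. If $X_i$ has no mark in $[\lm_i,\lm_i+Q^7/5]$, this event has probability $O(Q^{-2})$, by Chebyshev's inequality.

Similarly, $U_i(K_i)\le p_i$ implies $K_i-\lm_i<-w$. If $X_i$ has no mark in $[\lm_i-Q^7/5,\lm_i]$, this event has probability $O(Q^{-2})$. Indeed, if there is a mark below $\lm_i$ and $x$ is the largest one, the probability is at most
\[
\frac{\lm_i}{(\lm_i-x)^2}=\frac{x}{(\lm_i-x)^2}+\frac1{\lm_i-x}=O(Q^{-2}).
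\]

If $i$ is not near, both events are therefore negligible. Moreover, some $\lm_j$ is not a mark, and by the spacing of the marks at least one of the two events for that $j$ is negligible. It follows from (\ref{couple}) that
\begin{equation}\label{no}
E(p)\le e(w)-u+O(d^{-2}),\qquad u=\min_\pm\Pr\{\pm(K_1^0-\lm)>w,\ |K_i^0-\lm|\le w\text{ for all }i>1\}.
\end{equation}

It remains to bound $u$ from below. Let $Z_1,Z_2$ be standard normal with correlation $\rho=-1/(d-1)$. Put $z=w/\sqrt{\lm(1-1/d)}$ and $S=d\Pr\{|Z_1|>z\}$. An even function has only even terms in its Hermite expansion, so
\[
\Pr\{|Z_1|>z,|Z_2|>z\}\le(S/d)^2+\rho^2S/d .
\]
By symmetry, specifying the sign of $Z_1$ halves this probability.

We use the bivariate Berry--Esseen theorem \cite{Bentkus}. For a normalized sum of $n$ independent, identically distributed centered vectors with identity covariance and third absolute moment $b$, it bounds the error of the normal approximation on convex sets by $O(b/\sqrt n)$. For $(K_1^0,K_2^0)$ we have $b=O(\sqrt d)$ after standardization, so the error is $O(Q^{-6})$. Let $Y$ count the indices with $|K_i^0-\lm|>w$. Then
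\[
\mathbb EY=S+o(1),\qquad \mathbb EY^2\le S+S^2+\frac S{d-1}+o(1),\qquad 2du\ge S-S^2-\frac S{d-1}-o(1),
\]
the last by the union bound. Since $(\mathbb EY)^2/\mathbb EY^2\le e(w)\le\mathbb EY$, we obtain
\[
\de-o(1)\le S\le\frac\de{1-\de}+o(1)\le\frac13+o(1).
\]
The function $S-S^2$ increases on $[0,\frac12]$, so $2du\ge\de(1-\de)-o(1)$. By (\ref{no}),
\begin{equation}\label{nofinal}
\de^*\le\de-\frac{\de(1-\de)-o(1)}{2d}.
\end{equation}
For large $d$, this is less than $(1-\frac c{2d})\de$.

\paragraph{Conclusion.}
Take a subset sum instance with $s$ integers. Divide them into $d-1$ groups of nearly equal size, list the subset sums of each group, and subtract the target from the entries of the first list. This gives an equivalent list problem with $m\le2^{\lceil s/(d-1)\rceil}$. The grouping is a standard device; compare \cite{PW}.

Taking $d=s+1$, after padding with zeros if necessary, proves NP-hardness.

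Under ETH, the sparsification lemma \cite{IPZ} and the usual reduction from 3-SAT give $\gamma_1>0$ such that subset sum with $s$ integers of $O(s)$ bits cannot be solved in time $O(2^{\gamma_1s})$. For fixed $d$, our construction has size and running time $2^{O(s/d)}$, up to factors polynomial in $s$. An algorithm for (\ref{gap}) with running time $O(\ell^{\gamma d})$ would thus solve subset sum in time $2^{O(\gamma+1/d)s}$, up to such factors. This is impossible when $\gamma$ is small and $d$ is large. \qed

\section{Proof of Theorems \ref{ptas} and \ref{grid}}\label{appptas}

For Theorem \ref{ptas}, use Theorem \ref{finite} if $d\le1/\ep$. Otherwise use Theorem \ref{main} with accuracy $\ep/2$, noting that $\de^*/(2d)\le\ep/2$. In both cases the time is $\ell^{O(1/\ep)}$. For the lower bound, take $\de=\frac14$, $c=\frac12$ and $d=\lfloor1/(20\ep)\rfloor$ in Theorem \ref{hard}. The gap in (\ref{gap}) is $1/(16d)>\ep$, so the value of $E(p)$ distinguishes the two cases.

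For Theorem \ref{grid}, the maximizer in Theorem \ref{finite} has $d-1$ coordinates that are multiples of $1/G$, and hence so is the last coordinate. Apply Theorem \ref{fund} to the menus $\{(nq,I_i(q)):q=0,\frac1G,\dots,1\}$ with $\zeta=1/(4G)$. Total means are multiples of $n/G>\zeta$. So the substitute $s'$ of the optimal selection has $\Lm(s')=n$, and it defines the required point. \qed

\section{Proof of Theorem \ref{closed}}\label{appclosed}

Let $G$ be a common denominator of the limits, with $O(\ell)$ bits. Let $0<t<\frac12$ and $\tau=t/(dG)$. The multiples of $1/G$ divide $[0,1]$ into cells. We use the fact that the probability of a fixed event changes by at most $n\|p-p'\|_1$ when $p$ is replaced by $p'$.

For the algorithms, replace $[L_i,U_i]$ by the open intervals $(L_i-\tau,U_i+\tau)$. This does not increase $E$ at any point. We claim that it decreases $\de^*$ by at most $ndt$. Given $p$, suppose that $h$ of the numbers $Gp_i$ are not integers. If $h>0$, their fractional parts add up to an integer between $1$ and $h-1$. Move each of these fractional parts a fraction $t$ of the way to their average. We obtain $p'\in\Theta$ with $\|p-p'\|_1\le dt$. Each moved coordinate remains in its cell, at distance at least $\tau$ from both ends. Hence every outcome whose closed intervals miss $p$ has enlarged open intervals that miss $p'$. This proves the claim. Now take $t=\ep/(2nd)$ and run the algorithms for open intervals with accuracy $\ep/2$.

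For the lower bounds, replace the open intervals of Appendix \ref{apphard} by $[L_i+\tau,U_i-\tau]$. This does not decrease $\de^*$. We claim that it increases $\de^*$ by at most $2nd\tau$. Given $p$, move every coordinate within $\tau$ of a multiple of $1/G$ to that multiple. The other coordinates can restore the sum to $1$ while staying in their closed cells. Indeed, their possible sums form an interval whose ends are multiples of $1/G$, and the required sum is a multiple of $1/G$ within $d\tau<1/G$ of this interval. The resulting $p'$ can be chosen with $\|p-p'\|_1\le2d\tau$. Every outcome whose reduced closed intervals miss $p$ has open intervals that miss $p'$, which proves the claim. With $t=1/(nd^2)$, the increase is absorbed in the error term of (\ref{nofinal}). \qed

\section{Proof of Theorem \ref{hyper}}\label{apphyper}

Suppose first that $n\le N/2$. Use the binomial family of Section \ref{sec3}, and divide the parameters and limits by $N$. The first assertion follows from the proof in Appendix \ref{appmain}, with the multiples of $\beta$ replaced by the multiples of $\lceil\beta N\rceil/N$. Rounding a multiple of $1/N$ then still moves it by less than $\beta$, and every point constructed is a multiple of $1/N$ in each coordinate. Exact evaluation uses the coefficient of $z^n$ in $\prod_i\sum_{k\in I_i}\binom{M_i}kz^k$, divided by $\binom Nn$. For the second assertion, put all of $M_i=0,\dots,N$ in the menus and take $\zeta=1/(4N)$, as in the proof of Theorem \ref{grid}.

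If $n>N/2$, apply the latter argument to the counts $M_i-K_i$ of the $N-n$ unsampled units. For given $M_i$, coverage again restricts such a count to an interval. Since $N<2\ell$, this proves both assertions in this case.

For the lower bounds, use the instances of Appendix \ref{apphard} with $N=n^2d^2B$, and multiply the limits by $N$, which makes them integers. Any choice of marks with sum $n$ gives an admissible population. The laws of the counts under sampling with and without replacement differ by at most $n^2/N\le d^{-2}$ in total variation. This is absorbed in the error terms of both cases of Appendix \ref{apphard}. \qed

\end{document}
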